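# Parity Constraints and Bidirected Flows over Multiples of Constant-Parity Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a translated M-convex set stays nonempty when scaled by two is the polymatroid parity problem, which needs exponentially many oracle calls. We show that this difficulty disappears for every proper multiple, and that submodularity is not needed. Let $J$ be a constant-parity jump system, given by a membership oracle and one of its points. Let $\alpha J$ be the Minkowski sum of $\alpha\ge2$ copies of $J$. We give a deterministic algorithm, polynomial in $\alpha$ and the dimension, that finds a point of $\alpha J$ with prescribed parities or an obstruction to its existence. For bounded $J$ we then find integer flows in bidirected graphs with boundary in a translate of $\alpha J$, with capacities given in binary. In particular, membership in $J+J$ can be tested in polynomial time, and so can the existence of two complementary feasible sets in any even delta-matroid. Separable convex penalties on the boundary can be minimized. Arc costs are not treated.

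**Key words.** discrete optimization; jump system; delta-matroid; submodular flow; matroid parity; scaling

## 1 Introduction

The capacity scaling algorithm of Moriguchi and Murota [18] works with scaled functions $f(qx)$, where $f$ is an M-convex function translated so that the origin is feasible. For any other translation, one must first decide whether $\mathrm{dom}\,f$ meets a coset of $q\mathbf Z^V$. Already for $q=2$ this contains the matroid parity problem, which has no polynomial oracle algorithm [12, 15]. In directed graphs the scaled function can be avoided altogether [11]. In bidirected graphs parity is part of the problem, and submodular flow feasibility is itself intractable.

There is a natural class on which scaling by $\alpha$ loses nothing: the multiples $\alpha B=B+\cdots+B$ of M-convex sets. A submodular flow problem can always be brought into this class by multiplying its data by $\alpha$. We ask what remains tractable when such a multiple is combined with arbitrary translations, arbitrary capacities and bidirected edges.

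We answer this for feasibility, in the wider setting of constant-parity jump systems [2, 19]. These include M-convex sets, even delta-matroids and the degree sequences of subgraphs of a graph. They may have holes, so even membership in $J+J$ is a substantial question. For the bases of a matroid it is matroid partition [6]. For the matchable vertex sets of a graph it contains perfect matching [5]. For two *different* systems, membership in $J_1+J_2$ is intractable.

We prove that parity constraints and bidirected flow constraints over $\alpha J$ can be solved in polynomial time for every fixed $\alpha\ge2$. The running time is also polynomial in $\alpha$. The result fails for $\alpha=1$, and for every modulus larger than two the congruence problem is NP-hard.

Earlier algorithms of this kind rely on additional structure.

- Lovász [15] and Geelen, Iwata and Murota [9] use a linear representation. The latter work solves the linear case of Bouchet's delta-covering problem [1]; see also [3].
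- Kazda, Kolmogorov and Rolínek [13] treat direct sums of explicitly listed even delta-matroids.
- Makai, Pap and Szabó [17] treat polymatroids without certain double circuits. Their class covers the parity-constrained orientations of [7].
- Cunningham and Geelen [4] combine matching with arbitrary matroids in a different way.
- Lovász [16] proves min-max formulas for the membership problem in jump systems under additional hypotheses.

To our knowledge, no polynomial oracle algorithm has been published for two complementary feasible sets of an even delta-matroid. The same holds for the $T$-connectivity of a matroid, introduced by Geelen, Gerards and Whittle [8]. Both follow from our results.

Our algorithm borrows shrinking from Edmonds [5]. From Lovász [15] it borrows the device of moving a hypothetical solution toward a known one. The new point is the use of two summands of the *same* system. After a normalization, they deviate from a common center on disjoint sets. Moving a hypothetical improvement first toward one summand and then toward the other leaves an improvement within constant distance.

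We do not solve the problem with arc costs or with a general M-convex boundary cost. We also make no attempt to reduce the degree of the polynomial.

## 2 Jump Systems and Flows

### 2.1 Constant-Parity Jump Systems

Let $V$ be a set of size $n$. A *step* is a vector $\pm\chi_v$ with $v\in V$. For $x,y\in\mathbf Z^V$, the vector $y-x$ is the sum of a unique multiset of $\|y-x\|_1$ steps, called the *steps from $x$ to $y$*. We write $[x,y]$ for the smallest box containing $x$ and $y$, and $x(A)=\sum_{v\in A}x(v)$.

A nonempty set $J\subseteq\mathbf Z^V$ is a *constant-parity jump system* if it satisfies the following axiom.

**(J-EXC)** For all $x,y\in J$ and every step $s$ from $x$ to $y$, there is a step $t$ from $x+s$ to $y$ such that $x+s+t\in J$ and $y-s-t\in J$.

By a result of Geelen this is equivalent to the usual definition [19]. The axiom implies that $x(V)$ has the same parity for all $x\in J$. The step $t$, which we call the *partner* of $s$, can be found with $O(n)$ membership tests.

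The axiom is preserved by translation, negation, direct products and nonempty intersection with a box. We also use two published results.

- **Aggregation [14].** If $A_1,\dots,A_k$ partition $V$, then $\{(x(A_1),\dots,x(A_k)):x\in J\}$ is a constant-parity jump system.
- **Convex minimization [20].** Suppose $J\subseteq[-L,L]^V$ is given by a membership oracle and a point. Then a separable convex function can be minimized over $J$ in time polynomial in $n$ and $\log L$.

### 2.2 Sequences of Exchanges

**Lemma 2.1.** *Let $J$ be a constant-parity jump system and $x,y\in J$.*

(a) *The steps from $x$ to $y$ can be divided into pairs $\{s,t\}$ with $x+s+t\in J$.*

(b) *Suppose that some disjoint pairs of these steps are declared linked, and let $s$ be an unlinked step. Then one can find another unlinked step $t$, and a sum $e$ of linked pairs, such that $x+s+e+t\in J$.*

*Proof.* For (a), apply (J-EXC) and continue by induction with $x$ and $y-s-t$.

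For (b), add $s$ and its partner to $x$. If the partner is linked, apply (J-EXC) at the new point to the other step of that pair, and continue in this way. Every exchange uses new steps, so an unlinked partner eventually appears. □

We call the procedure in (b) a *walk* from $x$ toward $y$. It *starts with* $s$ and *ends with* $t$.

### 2.3 The Problems and the Results

From now on $J$ is a constant-parity jump system given by a membership oracle and one point, and $\alpha\ge2$ is an integer. Let $\mathcal A$ be a family of disjoint nonempty subsets of $V$, called *parts*, and let $\beta:\mathcal A\to\{0,1\}$. Elements in no part are *free*. Congruences are modulo two unless stated otherwise.

**Parity problem PP.** Find $y_1,\dots,y_\alpha\in J$ such that $\sum_j y_j(A)\equiv\beta(A)$ for all $A\in\mathcal A$.

Extend $\beta$ additively to unions of parts. A *barrier* is a family $\mathcal B$ of disjoint unions of parts, together with integers $c(B)$, such that

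$$\alpha c(B)\not\equiv\beta(B)\quad(B\in\mathcal B),\qquad \alpha\max_{y\in J}\bigl|\{B\in\mathcal B: y(B)\not\equiv c(B)\}\bigr|<|\mathcal B|.$$

A barrier excludes a solution. Indeed, in a solution each $B\in\mathcal B$ would have $y_j(B)\not\equiv c(B)$ for at least one $j$.

**Theorem 2.2.** *For $\alpha\ge2$, PP has a solution if and only if it has no barrier. A solution or a barrier can be found deterministically with a number of oracle calls and arithmetic operations polynomial in $n$ and $\alpha$. Within the same bound one can find $y_1,\dots,y_\alpha\in J$ satisfying as many of the congruences as possible.*

In a *bidirected graph* $(V,E)$ every edge has two ends, and each end has a vertex and a sign. The boundary $\partial\xi(v)$ is the signed sum of the values $\xi(e)$ over the ends at $v$. Let $m=|E|$, let $\underline c,\overline c\in\mathbf Z^E$ with $\underline c\le\overline c$, and let $b\in\mathbf Z^V$.

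**Bidirected flow problem BFP.** Find $\xi\in\mathbf Z^E$ and $y_1,\dots,y_\alpha\in J$ such that

$$\underline c\le\xi\le\overline c,\qquad \partial\xi=b+y_1+\cdots+y_\alpha .$$

**Theorem 2.3.** *Let $\alpha\ge2$, and let $L\ge2$ bound the absolute values of the entries of $b$, $\underline c$, $\overline c$ and of the points of $J$. Then BFP can be solved, or shown infeasible, in time polynomial in $n$, $m$, $\alpha$ and $\log L$.*

*Within the same bound one can minimize $\sum_v\varphi_v(\partial\xi(v)-x(v))$ over $x\in\alpha J$ and integer $\xi$ with $\underline c\le\xi\le\overline c$. Here the $\varphi_v:\mathbf Z\to\mathbf R$ are convex functions given by oracles.*

**Corollary 2.4.** *The following problems are solvable in polynomial time, given a membership oracle and one feasible set or base.*

(a) *For an even delta-matroid, maximize $|F_1\triangle F_2|$ over feasible sets $F_1,F_2$.*

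(b) *For an even delta-matroid and a fixed $\alpha\ge2$, partition the ground set into $\alpha$ feasible sets if possible.*

(c) *For a matroid and a set $T$, maximize $|B_1\setminus B_2|$ over bases with $B_1\triangle B_2\subseteq T$.*

By Tutte's linking theorem, the maximum in (c) is the largest connectivity between $X$ and $T\setminus X$ over $X\subseteq T$. This is the $T$-connectivity of [8].

## 3 An Algorithm for the Parity Problem

We regard a *tuple* $x=(x_1,\dots,x_\alpha)$ of points of $J$ as a point of the direct product $J^\alpha$. Its components are called *colors*. Each step in the product has a color, and it either lies in a part or is free.

A part $A$ is a *defect* of $x$ if $\sum_jx_j(A)\not\equiv\beta(A)$. We use this term also for integer vectors outside $J^\alpha$. A *state* is a tuple with exactly one defect. The main task is to obtain a solution or a barrier from a state.

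### 3.1 Blossoms and Shrinking

For a set $\mathcal K$ of parts, $d_{\mathcal K}$ denotes the vector that equals $d$ on these parts and is zero elsewhere.

A *blossom* consists of a state $x$ with defect $A$, a set $\mathcal K\ni A$ of at least two parts, and a vector $d=d_{\mathcal K}$ with exactly two steps in each part of $\mathcal K$, such that

$$x+d\in J^\alpha,\qquad x+d_{\mathcal K'}\notin J^\alpha\quad(A\in\mathcal K'\subsetneq\mathcal K).\tag{3.1}$$

To *shrink* the blossom, we choose $B\in\mathcal K\setminus\{A\}$ and replace the parts $A$ and $B$ by $A\cup B$. The tuple $x$ remains a state, and a barrier of the new problem is a barrier of the old one. A solution of the new problem either solves the old one or has exactly the defects $A$ and $B$. The next lemma handles the second case.

**Lemma 3.1.** *Given a blossom as above and a tuple $w$ whose defects are $A$ and $B$, one can find a solution.*

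*Proof.* We construct tuples $z_0=x$ and $z_{i+1}=z_i+s_i+t_i$ by exchanges toward $w$, until some $t_i$ lies in a part of $\mathcal K$. Up to that point, $z_i$ has the defect $A$ and at most one other defect, which is outside $\mathcal K$. We choose $s_i$ as follows.

- If there is another defect, then $z_i$ and $w$ differ on it. We take $s_i$ in that part.
- Otherwise $z_i$ has one defect and $w$ has two. By constant parity they differ on a free element, and we take $s_i$ there.

In both cases,

$$\text{the only defect of } z_i+s_i \text{ is } A.\tag{3.2}$$

The process stops, because the distance to $w$ decreases and $x$ differs from $w$ on $B$. Let the last step $t_l$ lie in $W\in\mathcal K$. If $W=A$, then $z_{l+1}$ is a solution. Assume $W\ne A$.

Call $\mathcal K'$ *valid at* $z$ if $A\in\mathcal K'\subseteq\mathcal K$ and $z+d_{\mathcal K'}\in J^\alpha$.

*Transfer.* Suppose that $t_i$ lies in no part of $\mathcal K'$, and that $\mathcal K'$ is valid at one of $z_i,z_{i+1}$. Then we can find a solution, or a subset of $\mathcal K'$ that is valid at the other.

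To see this, link the two steps in each part of $\mathcal K'\setminus\{A\}$. In the forward direction, walk from $z_i+d_{\mathcal K'}$ toward $z_{i+1}$, starting with $s_i$. If the walk ends in $A$, it gives a solution by (3.2). If it ends with $t_i$, it gives the required subset. In the backward direction, walk from $z_{i+1}+d_{\mathcal K'}$ toward $z_i$, starting with $-t_i$, and argue in the same way.

By forward transfers we obtain a solution, or a set $\mathcal K'$ valid at $z_l$.

Suppose $W\in\mathcal K'$. Walk from $z_l+d_{\mathcal K'}$ toward $z_{l+1}$, starting with $s_l$ and linking the pairs in $\mathcal K'\setminus\{A,W\}$. If the walk ends in $A$, we have a solution. Otherwise it ends in $W$. It then gives a tuple $z'$ that agrees outside $W$ with $z_{l+1}+d_{\mathcal K''}$, where $A\in\mathcal K''\subseteq\mathcal K'\setminus\{W\}$.

Next walk from $z_{l+1}$ toward $z'$, starting in $A$ and linking the pairs in $\mathcal K''\setminus\{A\}$. The defects of $z_{l+1}$ are $A$ and $W$, so ending in $W$ gives a solution. Ending in $A$ gives a set that is valid at $z_{l+1}$ and does not contain $W$.

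Thus, unless a solution has appeared, we have a set that omits $W$ and is valid at $z_l$ or $z_{l+1}$. Transfer it backward. By (3.1), no subset of it is valid at $z_0$, so one of these transfers returns a solution. □

The simplest blossoms appear when two colors disagree on the defect.

**Lemma 3.2.** *Let $x$ be a state with defect $A$, and let $i\ne j$. One can find a solution or a blossom, or else the vector obtained by replacing $x_i|_A$ with $x_j|_A$ is a state with defect $A$. The last outcome is impossible if $x_i(A)\not\equiv x_j(A)$.*

*Proof.* While $x_i$ and $x_j$ differ on $A$, take a step $s$ in $A$ from $x_i$ to $x_j$, with partner $t$.

- If $t$ lies in $A$, replace $x_i$ by $x_i+s+t$ and repeat. This preserves the parity of $x_i(A)$.
- If $t$ is free, the same replacement gives a solution.
- If $t$ lies in another part $B$, let $d$ be $s+t$ in color $i$ and $-s-t$ in color $j$. Then $x+d\in J^\alpha$, whereas $x+d_{\{A\}}\notin J^\alpha$ by constant parity. This is a blossom with $\mathcal K=\{A,B\}$. □

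### 3.2 Frames and Local Search

A *frame* consists of a nonempty set $\mathcal R$ of parts, an integer vector $p$ on their union, and states $x^A$ for $A\in\mathcal R$, with the following properties.

**(F1)** The defect of $x^A$ is $A$, and all its colors equal $p$ on $A$. On every other part of $\mathcal R$, exactly one color differs from $p$, and it differs by one step.

**(F2)** Outside $\mathcal R$, the states $x^A$ coincide up to permutations of the colors.

Here "outside $\mathcal R$" includes the free elements. One of these states is designated the *root*. A vector is *aligned* if it coincides with the root outside $\mathcal R$, up to a permutation of the colors.

For $y\in J$ put

$$S(y)=\{A\in\mathcal R: y(A)\not\equiv p(A)\}.$$

Call $y$ *plain* if it differs from $p$ by at most one step on each part of $\mathcal R$. A tuple is plain if all its colors are. The *load* of $A\in\mathcal R$ in a tuple $x$ is the number of colors $j$ with $A\in S(x_j)$. By (F1) we have $\alpha p(A)\not\equiv\beta(A)$, so $A$ is a defect exactly when its load is even.

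The next lemma is the main use of the assumption $\alpha\ge2$.

**Lemma 3.3.** *Let $x$ be the root of a frame. Either $\mathcal R$ with $c(A)=p(A)$ is a barrier, or there are a color $j$ and a plain $y\in J$ with*

$$S(y)\supsetneq S(x_j),\qquad \|y-x_j\|_1\le12.\tag{3.3}$$

*Proof.* We first prove the following.

*Claim.* Let $z\in J$ be plain, and let $y\in J$ satisfy $|S(y)|>|S(z)|$. Then some $y'\in J\cap[y,z]$ has these properties:

- $S(y')$ consists of $S(z)$ and one or two new parts;
- on each new part, $y'$ differs from $p$ by one step;
- on each part of $\mathcal R\setminus S(y')$, $y'$ equals $p$.

Choose $y'\in J\cap[y,z]$ closest to $z$ in the $\ell_1$-norm, subject to $|S(y')|>|S(z)|$. An exchange toward $z$ that starts in a part of $\mathcal R\setminus S(y')$ cannot decrease $|S(y')|$. Hence $y'=z$ on every such part. It follows that $S(z)\subseteq S(y')$ and that $y'=p$ on these parts. Any exchange decreases $|S(y')|$ by at most two, so there are at most two new parts.

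Suppose a new part $D$ contains at least three steps from $z$ to $y'$. Each part of $S(z)$ contains an even number of these steps; link them in pairs within each part. By constant parity, an odd number of steps lie neither in $D$ nor in a part of $S(z)$.

Walk from $z$, starting with one of those steps. If the walk ends with another of them, repeat from the point reached. Eventually a walk ends in $D$. The resulting point $y''$ has $S(y'')\supseteq S(z)\cup\{D\}$ and is closer to $z$ than $y'$. This contradiction proves the claim.

By (F1), the sets $S(x_j)$ are disjoint and have total size $|\mathcal R|-1$. Number the colors so that $S(x_1)$ is smallest. If we do not have a barrier, some $y\in J$ satisfies $\alpha|S(y)|\ge|\mathcal R|$, and so $|S(y)|>|S(x_1)|$.

If $|S(x_2)|>|S(x_1)|$, put $y'=x_2$. Otherwise obtain $y'$ by applying the claim to $y$ and $x_2$. In either case $|S(y')|>|S(x_1)|$. Since $S(x_1)\cap S(x_2)=\emptyset$, the vector $y'$ equals $p$ on all but at most two parts of $S(x_1)$. On each exceptional part it differs from $p$ by one step.

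Now apply the claim to $y'$ and $x_1$, obtaining $y''$. On a part of $S(x_1)$, the vector $y''$ lies between $y'$ and $x_1$ and has the parity of $x_1$. So it equals $x_1$ there, except that it may equal $y'$ on an exceptional part. Therefore $y''$ is plain, and it differs from $x_1$ by at most $2+2\cdot2=6$ steps in $\mathcal R$.

Finally, make exchanges from $x_1$ toward $y''$, always starting in $\mathcal R$. After at most six exchanges we reach a point that agrees with $y''$ on $\mathcal R$. It satisfies (3.3). □

A local improvement leads to one of two kinds of plain tuples.

- An *exit* has all loads equal to one. It differs from an aligned vector by one step outside $\mathcal R$.
- An *overload* is aligned. One of its loads is two and all the others are one.

**Lemma 3.4.** *Let $z$ be a plain tuple with total load at least $|\mathcal R|$ and at most one part of load zero. Then one can find an exit or an overload. For every color and every part of $\mathcal R$, its restriction is that of $z$ or of some $x^A$ in the same color.*

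*Proof.* Let $y,y'$ be plain and $A\in S(y')\setminus S(y)$. On a part of $S(y)\cap S(y')$ they differ by zero or two steps; link each such pair. Walk from $y$ toward $y'$, starting in $A$. The result agrees with $y$ or $y'$ on each part of $\mathcal R$. The walk adds $A$ to $S(y)$ and does exactly one of the following:

- it toggles one further member of $S(y)\triangle S(y')$ and changes nothing outside $\mathcal R$;
- it makes one step outside $\mathcal R$.

Call this operation *filling* $A$ from $y'$. It does not decrease $|S(y)|$, and it decreases $|S(y)\triangle S(y')|$.

We first remove the zero load from $z$, if there is one. In that case some part $U$ has load at least two. Fill the part of load zero from a suitable color of $x^U$. If a new zero load appears, it is the only one and $U$ still has load at least two, so we can repeat. The process ends with all loads of $z$ positive.

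Now take the root, and repeatedly fill its part of load zero from a suitable color of $z$. Each filling moves the zero load to another part, creates an overload, or creates an exit. The symmetric differences decrease, so the first outcome cannot continue indefinitely. □

### 3.3 Resolving an Overload

**Lemma 3.5.** *From an overload one can find a solution, a blossom or an exit.*

*Proof.* Let $A$ be the part of load two. If $\alpha\ge3$, two colors have different parities on $A$, and Lemma 3.2 gives a solution or a blossom. Assume $\alpha=2$.

Call a pair $(x,x')$ of plain aligned states a *conflict* if they have the same defect $A$, both colors of $x$ equal $p$ on $A$, and both colors of $x'$ equal $p+u$ on $A$ for one step $u$. Apply Lemma 3.2 to the overload. This either finishes the proof or gives a conflict with $x=x^A$.

On each other part of $\mathcal R$, each of $x$ and $x'$ deviates from $p$ by one step, in some color. Call the part *split* if these two steps are different as vectors in $\mathbf Z^V$.

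To *trim* a conflict, link the two steps from $x$ to $x'$ in each part of $\mathcal R\setminus\{A\}$ where they differ. Then walk from $x$, starting in $A$. Ending outside $\mathcal R$ gives an exit. Otherwise the walk ends in $A$, and we replace $x'$ by its result. No new split part is created. After trimming, $d=x'-x$ is supported on a set $\mathcal K\subseteq\mathcal R$ of parts, with two steps in each.

*Stage 1: removing split parts.* Let $W$ be split, with deviations $u$ in $x$ and $u'$ in $x'$. Interchange the colors of $x$ if necessary, so that $u$ and $u'$ have different colors, and trim.

If $W$ is still split, link the pairs in $\mathcal K\setminus\{A,W\}$. Make two walks from $x$ toward $x'$, one starting with each step in $W$.

If either walk ends in $W$, replace $x$ by its result. Then $W$ is no longer split.

Otherwise both end in $A$, and they give two aligned states with defect $W$. Their restrictions to $W$ are $(p,p)$ and, up to order, $(p+u,p+u')$. Apply Lemma 3.2 to the second state. This finishes the proof or gives a conflict with defect $W$. In that conflict $A$ is not split, and no previously unsplit part is split.

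In every case the number of split parts decreases. After a final trimming we therefore have

$$\text{a state }x\text{ with defect }A\in\mathcal K\text{ and }x+d\in J^2,\text{ where }d=d_{\mathcal K}\text{ has one step of each color in each part of }\mathcal K.\tag{3.4}$$

Moreover, on each part of $\mathcal K$, both colors move between the same two adjacent vectors. From now on all tuples lie in $[x,x+d]$.

*Stage 2: obtaining minimality.* Link the pairs in $\mathcal K\setminus\{A\}$ and walk from $x$ toward $x+d$, starting with the step of color 1 in $A$. Discard from $\mathcal K$ and $d$ the parts that are not visited.

Let $\mathrm{in}(B)$ and $\mathrm{out}(B)$ be the steps by which the walk enters and leaves $B$. Thus $\mathrm{out}(A)$ is its first step, and $\mathrm{in}(A)$, of color 2, is its last. The walk passes through a state with defect $B$ for every $B\in\mathcal K$; for $A$ we take $x$. In that state the two colors agree on $B$. With these common values as the center, the states form a frame on $\mathcal K$. In this frame, adding an out-step to $x$ raises a load by one.

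Test whether $x+s+t\in J^2$ for every two steps $s,t$ of $d$.

Suppose first that this holds for two out-steps. Then Lemma 3.4 applies to $x+s+t$ in the new frame. All tuples involved agree outside $\mathcal K$, so its result is an overload $x''$, at some part $B$.

None of the tuples involved uses $\mathrm{in}(A)$. Hence $B\ne A$, and $x''$ agrees on $A$ with the frame's state of defect $B$. These two states again have the form (3.4), on a subset of $\mathcal K\setminus\{A\}$. We repeat Stage 2 with them.

Suppose now that no two out-steps pass the test. Form a digraph on $\mathcal K$ with an arc $B\to B'$ whenever $x+\mathrm{out}(B)+\mathrm{in}(B')\in J^2$. It has no loops, by constant parity.

If $x+d_{\mathcal K'}\in J^2$, Lemma 2.1(a) pairs the out-steps of $\mathcal K'$ with its in-steps. So $\mathcal K'$ is a disjoint union of directed cycles. In particular, some directed cycle passes through $A$. Take a shortest one,

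$$A=A_1\to A_2\to\cdots\to A_l\to A_{l+1}=A.$$

Then $x+d_{\mathcal K'}\notin J^2$ whenever $A\in\mathcal K'\subsetneq\{A_1,\dots,A_l\}$.

It remains to show that the cycle itself can be added to $x$. This is a no-shortcut argument, as in [18]. Put $m_i=\mathrm{out}(A_i)+\mathrm{in}(A_{i+1})$. We prove $x+m_i+\cdots+m_l\in J^2$ by downward induction on $i$. The case $i=l$ holds by definition.

For $i<l$, apply (J-EXC) to $x+m_{i+1}+\cdots+m_l$ and $x+m_i$, with the step $\mathrm{out}(A_i)$. If its partner is $\mathrm{in}(A_{i+1})$, we are done. Otherwise we obtain a tuple whose steps from $x$ are $\mathrm{out}(A_i)$ and some steps of $m_{i+1},\dots,m_l$. Lemma 2.1(a) then gives an arc $A_i\to A_{h+1}$ with $h>i$, and hence a shorter cycle through $A$.

Thus the cycle defines a blossom. □

### 3.4 Algorithm Description

**Algorithm: AUGMENT** (input: a state)

In every step, a solution is returned as soon as it is found, and a blossom sends the algorithm to S4.

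**S0:** Use Lemma 3.2 to make all colors equal on the defect $A$. Start a frame with $\mathcal R=\{A\}$ and this state as its root.

**S1:** Search by enumeration for a color $j$ and a plain $y\in J$ satisfying (3.3). If there is none, return the barrier of Lemma 3.3.

**S2:** Replace color $j$ of a copy of the root by $y$. Apply Lemma 3.4 and, if necessary, Lemma 3.5 to obtain an exit $x$.

**S3:** If the extra step of $x$ is free, then $x$ is a solution. Otherwise let the step have color $i$ and lie in the part $C\notin\mathcal R$. Choose $h\ne i$ so that, before the extra step, $x_h|_C$ was a most frequent restriction among the colors. Use Lemma 3.2 to make all colors equal to $x_h|_C$ on $C$.

- If all colors of the root but one equal $x_h|_C$ on $C$, and the remaining color differs by one step, add $C$ to the frame with $p|_C=x_h|_C$ and $x^C=x$. Go to S1.
- Otherwise go to S0 with $x$.

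**S4:** Shrink the blossom and call AUGMENT on the new problem. Return its barrier, or convert its solution by Lemma 3.1. □

### 3.5 Correctness and Time Complexity

*Proof of Theorem 2.2.* An extension in S3 preserves (F1) and (F2), and the lemmas justify every output of AUGMENT. We bound the number of restarts in S3.

Call a part *settled* in a tuple if, on that part, at least $\alpha-1$ colors coincide and the remaining color differs from them by at most one step. This property is invariant under permutations of the colors.

Suppose that $C$ in S3 is settled in the root. Then $x_h|_C$ is a restriction shared by at least $\alpha-1$ colors of the root. It cannot be shared by all of them: making all colors equal to it leaves $C$ a defect, whereas $C$ is not a defect of the root. So the frame is extended.

A restart therefore occurs only if $C$ is not settled in the root. The new root has $C$ and all parts of $\mathcal R$ settled. On the remaining parts it agrees with the old root up to a permutation. Hence there are at most $n$ restarts before a shrinking. There are at most $n$ extensions between restarts, and at most $n$ shrinkings. Thus S1 is executed $O(n^3)$ times, including recursive calls.

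Start from $\alpha$ copies of the given point of $J$, and impose the congruences one at a time. Elements of parts not currently imposed are free. When a new congruence is violated, call AUGMENT. If it returns a barrier, reject that congruence and keep the previous tuple. If none is rejected, we obtain a solution. Otherwise any of the barriers is a barrier for PP.

Let $x$ be the final tuple. A rejected congruence is incompatible with the accepted ones. So the defects of $x$ are exactly the rejected parts, and no tuple has a proper subset of them as its set of defects.

Suppose some tuple $w$ has fewer defects than $x$, and choose it closest to $x$. An exchange starting in a defect does not increase the number of defects. Hence $w=x$ on every defect of $w$. Its defects then form a proper subset of those of $x$, a contradiction.

Each of the $O(n^4)$ executions of S1 uses $O(\alpha n^{12})$ membership tests. Every other operation keeps all colors inside the smallest box containing the points of $J$ found so far. Thus all colors stay within $\ell_\infty$-distance $O(n^4)$ of the initial point, and every walk has polynomial length. Each lemma uses polynomially many walks and tests. □

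## 4 Flows with Large Capacities

### 4.1 Proximity

We first reduce BFP to a box of polynomial width.

**Lemma 4.1.** *Let $J$ be finite, let $u\in\mathrm{conv}\,J$, and let $y\in J$ minimize $\|y-u\|_2^2$. Then $\|y-u\|_\infty\le n$.*

*Proof.* Otherwise, for some $\theta\in\{0,\dots,n-1\}$, none of the numbers $|y(v)-u(v)|$ lies in $(\theta,\theta+1]$. Let $\pi(v)$ be the sign of $y(v)-u(v)$ where this number exceeds $\theta+1$, and zero elsewhere. Then $\langle\pi,u\rangle<\langle\pi,y\rangle$.

So $y$ does not minimize $\langle\pi,\cdot\rangle$ over $J$. By Lemma 2.1(a), some $y+s+t\in J$ has $\langle\pi,s+t\rangle<0$.

Suppose $s$ and $t$ lie in different coordinates. One of them decreases the squared distance by more than $2\theta+1$, and the other increases it by at most $2\theta+1$. If instead $s=t$, a deviation $D>1$ becomes $|D-2|<D$. Both cases contradict the choice of $y$. □

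**Lemma 4.2.** *Let $H$ be a constant-parity jump system, and let $A_1,\dots,A_r$ partition its ground set. Let $z^0\in H$ and $k=\sum_h|z^0(A_h)-b_h|$. If some $z\in H$ satisfies $z(A_h)=b_h$ for all $h$, then one such $z$ has $\|z-z^0\|_\infty\le k$.*

*Proof.* Take a solution $z^*$ closest to $z^0$ in the $\ell_1$-norm. Suppose that $z^*(i)-z^0(i)=T>k$ for some $i\in A_1$; the other sign is symmetric.

Aggregate $(H\cap[z^0,z^*])-z^*$ along $\{i\},A_1\setminus\{i\},A_2,\dots,A_r$. We obtain a constant-parity jump system $\tilde H$ containing $0$. Write its points as $(a,a',c)$ with $c\in\mathbf Z^{r-1}$.

The image of $z^0$ has $a=-T$ and $|a'-T|+\|c\|_1=k$. It therefore satisfies

$$-a>\|c\|_1,\qquad a'>\|c\|_1.$$

Among the points of $\tilde H$ satisfying these inequalities, choose $q$ with $\|c\|_1$ minimum.

Apply (J-EXC) to $0$ and $q$, once in each of the first two coordinates. A partner in the block $c$ would make $q-s-t$ contradict the choice of $q$. So $\tilde H$ contains either $(-1,1,0)$, or both $(-2,0,0)$ and $(0,2,0)$.

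In the latter case, an exchange from $(-2,0,0)$ toward $(0,2,0)$, starting in the second coordinate, gives $(-1,1,0)$ or $(-2,2,0)$. Each of these two points is the image of a solution in $[z^0,z^*]$ other than $z^*$. Such a solution is closer to $z^0$, a contradiction. □

### 4.2 Reduction to the Parity Problem

*Proof of Theorem 2.3.* Linear optimization over $J$ takes polynomial time [20], and hence so does separation over $\mathrm{conv}\,J$ [10]. We can therefore find a real solution of

$$\underline c\le\xi\le\overline c,\qquad \partial\xi=b+\alpha u,\qquad u\in\mathrm{conv}\,J,$$

or conclude that BFP is infeasible. Put $\xi^0=\lfloor\xi\rfloor$, and use [20] to find a point $y^0\in J$ nearest to $u$. By Lemma 4.1,

$$\|\partial\xi^0-b-\alpha y^0\|_1\le k:=\alpha n^2+2m.$$

An edge $e$ with end signs $\sigma,\sigma'$ defines the constant-parity jump system $\{(\sigma t,\sigma't):t\in\mathbf Z,\ \underline c(e)\le t\le\overline c(e)\}$. Apply Lemma 4.2 to the product of these systems and $\alpha$ copies of $-J$, with coordinates grouped by vertices. It shows that a feasible instance has a solution with

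$$\|\xi-\xi^0\|_\infty\le k,\qquad \|y_j-y^0\|_\infty\le k\quad(j=1,\dots,\alpha).\tag{4.1}$$

Narrow the capacity bounds accordingly and absorb the lower bounds into $b$. Replace each edge by at most $2k$ parallel edges with bounds $0$ and $1$. With $h=-b-\alpha y^0$, the equation of BFP becomes

$$\sum_j(y_j-y^0)=\partial\xi+h,\tag{4.2}$$

where $\|h\|_1\le k+2mk$.

We now introduce *units*. A unit $g$ has a step $s_g\in\mathbf Z^V$ and a private set $W_g$ of new elements. Put $M=\alpha k+4mk$.

- At each vertex $v$, create $M+\max\{h(v),0\}$ *fixed* units with step $\chi_v$, and $M+\max\{-h(v),0\}$ with step $-\chi_v$. Each has $\alpha-1$ private elements.
- For each end of each unit-capacity edge, create a unit whose step is given by the vertex and the sign of that end. It has $\alpha$ private elements, one of which is *marked*.

Let $J'$ consist of the vectors $\eta=(\eta_g)$ such that each $\eta_g\in\mathbf Z^{W_g}$ is zero or some $\chi_w$, and

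$$y(\eta):=y^0+\sum_{g:\ \eta_g=0}s_g\in J.$$

Say that $g$ is *active* in $\eta$ if $\eta_g=0$. Membership in $J'$ takes one call to the oracle of $J$. Choosing every $\eta_g$ nonzero gives a point of $J'$.

We check (J-EXC) for $\eta,\eta'\in J'$ and a step in $W_g$. If $g$ is inactive in both, the other step in $W_g$ is a partner.

Otherwise, consider the units that are active in exactly one of $\eta,\eta'$. Switching such a unit from its value in $\eta$ to its value in $\eta'$ changes $y(\eta)$ by a step, and these steps sum to $y(\eta')-y(\eta)$. Let $s$ be the step of $g$.

If another such unit has step $-s$, switch both. If not, $s$ is a step from $y(\eta)$ to $y(\eta')$. Its partner $t$ in $J$ is the step of another such unit, and we switch both. In each case the reverse switches keep $\eta'$ in $J'$. Hence $J'$ satisfies (J-EXC).

Consider PP for $J'$ with the following parts.

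- Each unmarked element is a singleton part with $\beta=1$.
- The two marked elements of each edge form a part with $\beta=0$.

In a solution, each of the $\alpha-1$ unmarked elements of a unit is used an odd number of times by $\alpha$ colors, and thus exactly once. One color remains. A fixed unit is active in that color. An edge unit is either active in it or uses its marked element. The two units of an edge make the same choice. Put $\xi(e)=1$ if they are active, and $\xi(e)=0$ otherwise. The points $y(\eta)$ of the $\alpha$ colors then satisfy (4.2).

Conversely, take a solution satisfying (4.1). Activate the units of all used edges in color 1. The fixed units must supply

$$d_1=y_1-y^0-\partial\xi,\qquad d_j=y_j-y^0\quad(j\ge2).$$

We have $\sum_jd_j=h$ and $\sum_j|d_j(v)|\le M$. Give color $j$ exactly $|d_j(v)|$ fixed units of the appropriate sign at $v$. Equally many positive and negative units remain at $v$; give them to color 1.

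For each unit, assign its inactive colors to distinct private elements, using the marked element only for unused edges. This solves PP.

The instance of PP has size polynomial in $n$, $m$ and $\alpha$, so Theorem 2.2 proves the first assertion.

For the second assertion, the vectors $\partial\xi-x$ form an aggregation of the product system used above, and hence a constant-parity jump system. One of its points is known, and the first assertion provides a membership oracle. The result of [20] completes the proof. □

*Proof of Corollary 2.4.* The characteristic vectors of the feasible sets of an even delta-matroid form a constant-parity jump system. For (a), take $\alpha=2$ and singleton parts with $\beta=1$, and satisfy as many congruences as possible. For (b), apply Theorem 2.3 with no edges and $b=-\chi_V$.

For (c), use singleton parts with $\beta=1$ on $T$ and $\beta=0$ elsewhere. Impose the congruences outside $T$ first. The initial tuple satisfies them, so the final tuple does too. It also satisfies as many congruences as possible in total. □

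## Appendix

We show that three features of the results cannot be dropped.

**The assumption $\alpha\ge2$.** Let $J$ be the set of bases of a matroid whose ground set is divided into pairs. Take the pairs as parts, with $\beta=0$. For $\alpha=1$, PP asks for a base that is a union of pairs. This requires exponentially many oracle calls [12, 15].

**Equality of the summands.** Let $J_1$ be the same set of bases, and let $J_2$ consist of the characteristic vectors of unions of pairs. Both are constant-parity jump systems. Such a base exists exactly when $\chi_V\in J_1+J_2$.

**The modulus two.** Fix $q\ge3$ and $\alpha\ge2$, and take an instance of exact cover by $q$-element sets. For each point of the instance, create a block with $\alpha-1$ auxiliary elements and one element for each set containing that point. Let $J$ consist of the $0/1$ vectors that select one element from each block. This is the set of bases of a partition matroid.

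Require each auxiliary element to be used $1\pmod q$ times. Require the $q$ elements associated with each set to be used $0\pmod q$ times in total.

Each auxiliary element is then used exactly once, so each point selects exactly one set. Each set is selected by none or all of its points. Thus the congruences are solvable exactly when an exact cover exists, and the analogue of PP modulo $q$ is NP-hard.

## References

[1] A. Bouchet (1995). Coverings and Delta-coverings. *Proc. IPCO IV, Lecture Notes in Computer Science*, **920**, 228–243.

[2] A. Bouchet and W.H. Cunningham (1995). Delta-matroids, Jump Systems, and Bisubmodular Polyhedra, *SIAM J. Discrete Math.*, **8**, 17–32.

[3] A. Bouchet and B. Jackson (2000). Parity Systems and the Delta-matroid Intersection Problem, *Electron. J. Combin.*, **7**, R14.

[4] W.H. Cunningham and J.F. Geelen (1997). The Optimal Path-matching Problem, *Combinatorica*, **17**, 315–337.

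[5] J. Edmonds (1965). Paths, Trees, and Flowers, *Canad. J. Math.*, **17**, 449–467.

[6] J. Edmonds (1965). Minimum Partition of a Matroid into Independent Subsets, *J. Res. Nat. Bur. Standards*, **69B**, 67–72.

[7] A. Frank, T. Jordán and Z. Szigeti (2001). An Orientation Theorem with Parity Conditions, *Discrete Appl. Math.*, **115**, 37–47.

[8] J. Geelen, B. Gerards and G. Whittle (2006). Matroid T-connectivity, *SIAM J. Discrete Math.*, **20**, 588–596.

[9] J.F. Geelen, S. Iwata and K. Murota (2003). The Linear Delta-matroid Parity Problem, *J. Combin. Theory Ser. B*, **88**, 377–398.

[10] M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

[11] S. Iwata, S. Moriguchi and K. Murota (2005). A Capacity Scaling Algorithm for M-convex Submodular Flow, *Math. Program.*, **103**, 181–202.

[12] P.M. Jensen and B. Korte (1982). Complexity of Matroid Property Algorithms, *SIAM J. Comput.*, **11**, 184–190.

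[13] A. Kazda, V. Kolmogorov and M. Rolínek (2019). Even Delta-matroids and the Complexity of Planar Boolean CSPs, *ACM Trans. Algorithms*, **15**, Article 22.

[14] Y. Kobayashi, K. Murota and K. Tanaka (2007). Operations on M-convex Functions on Jump Systems, *SIAM J. Discrete Math.*, **21**, 107–129.

[15] L. Lovász (1980). Matroid Matching and Some Applications, *J. Combin. Theory Ser. B*, **28**, 208–236; and (1981), The Matroid Matching Problem, in *Algebraic Methods in Graph Theory*, North-Holland, 495–517.

[16] L. Lovász (1997). The Membership Problem in Jump Systems, *J. Combin. Theory Ser. B*, **70**, 45–66.

[17] M. Makai, G. Pap and J. Szabó (2007). Matching Problems in Polymatroids without Double Circuits. *Proc. IPCO XII, Lecture Notes in Computer Science*, **4513**, 167–181.

[18] S. Moriguchi and K. Murota (2002). Capacity Scaling Algorithm for Scalable M-convex Submodular Flow Problems. Technical Report METR 2002-15, University of Tokyo.

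[19] K. Murota (2006). M-convex Functions on Jump Systems: A General Framework for Minsquare Graph Factor Problem, *SIAM J. Discrete Math.*, **20**, 213–226.

[20] A. Shioura and K. Tanaka (2007). Polynomial-time Algorithms for Linear and Convex Optimization on Jump Systems, *SIAM J. Discrete Math.*, **21**, 504–522.
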